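# Nearly-Linear Time $k$-Anonymity Beyond the $O(k)$ Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A table is $k$-anonymous if each of its records is identical to at least $k-1$ others. We study how to make a table with $n$ records and $d$ attributes $k$-anonymous by suppressing few entries. Aydin, Lin, Woodruff and Zhong gave an $O(C^6k)$-approximation in time $\widetilde O(nd+n(n/k)^{1/C^2+o(1)})$. We improve both the ratio and the running time.

First, for every integer $c\ge2$ with $n\le k^c$, we give an $O(k^{1-1/c}\log^3 n)$-approximation in $\widetilde O(nd)$ time. Second, for all $n$, $k$ and $\varepsilon\in(0,1]$, we give an $O(k/\varepsilon)$-approximation in time $\widetilde O(nd+n^{1+\varepsilon/\log k})$. Thus ratio $O(k)$ takes almost-linear time whenever $k\to\infty$, and ratio $o(k)$ takes nearly-linear time once $\log k\ge3\sqrt{\log n\log\log n}$. We also obtain an $O(n^{1/3}\log^3n)$-approximation in $\widetilde O(nd)$ time for every $k$.

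## 1 Introduction

Deleting names from a table seldom hides the people in it, because a few ordinary attributes can single out a record. Sweeney's $k$-anonymity [Swe02] addresses this by requiring every published record to occur at least $k$ times. In the suppression model, the publisher replaces entries by $\star$ and tries to use as few stars as possible.

This problem is NP-hard [MW04]. Aggarwal et al. [AFK+05] gave an $O(k)$-approximation whose running time is at least quadratic. Ratio $O(\log k)$ is possible in time $n^{O(k)}$ [PS07, KT12]. The fastest algorithm we know with ratio $O(k)$ is due to Aydin, Lin, Woodruff and Zhong [ALWZ25, Theorem 1.1]. It runs in time $\widetilde O(nd+n(n/k)^{1/C^2+o(1)})$, and their analysis gives ratio $O(C^6k)$.

Both $O(k)$-approximations compare their solution with a sum of nearest-neighbor distances, which can be smaller than the optimum by a factor of $\Omega(k)$. Whether ratio $o(k)$ is possible even in polynomial time is asked in [CPS10] and in [ALWZ25, Question 3]. We ask for more.

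> *Question 1: When can $k$-anonymity be approximated within $o(k)$ in nearly-linear time?*

There is also a gap in the running time. For a fixed constant in the ratio, the algorithm of [ALWZ25] pays a fixed power of $n/k$, the usual cost of approximate near-neighbor search.

> *Question 2: Can ratio $O(k)$, with an absolute constant, be achieved in time $\widetilde O(nd)+n^{1+o(1)}$?*

### 1.1 Our Contributions

Our first algorithm improves the ratio by a polynomial factor whenever $n$ is polynomial in $k$. It also removes the polynomial overhead from the running time.

**Theorem 1.1.** *Let $T$ be a table of $n$ records in $\Sigma^d$, and let $c\ge2$ be an integer with $n\le k^c$. In time $\widetilde O(nd)$ one can compute a $k$-anonymization of $T$ that is an $O(k^{1-1/c}\log^3n)$-approximation with high probability. The hidden constants do not depend on $c$.*

For example, the ratio is $O(\sqrt k\log^3 n)$ when $k\ge\sqrt n$. Our second algorithm applies to every $k$, and answers Question 2 whenever $k\to\infty$.

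**Theorem 1.2.** *Let $T$ be a table of $n$ records in $\Sigma^d$, let $2\le k\le n$, and let $\varepsilon\in(0,1]$. In time $\widetilde O(nd+n^{1+\varepsilon/\log k})$ one can compute a $k$-anonymization of $T$ that is an $O(k/\varepsilon)$-approximation with high probability. The hidden constants do not depend on $\varepsilon$.*

Logarithms are in base 2, so $n^{\varepsilon/\log k}\le2(n/k)^{\varepsilon/\log k}$. Taking $\varepsilon=1/C^2$ therefore improves the main theorem of [ALWZ25] for every $k$, as Table 1 shows.

| Result | Range | Ratio | Time |
|---|---|---|---|
| [ALWZ25] | all $k$ | $O(C^6k)$ | $\widetilde O(nd+n(n/k)^{1/C^2+o(1)})$ |
| Theorem 1.2 | all $k$ | $O(C^2k)$ | $\widetilde O(nd+n(n/k)^{1/(C^2\log k)})$ |
| Theorem 1.1 | $n\le k^c$ | $O(k^{1-1/c}\log^3n)$ | $\widetilde O(nd)$ |

Table 1: Subquadratic algorithms for $k$-anonymity.

**Corollary 1.3.** *Each of the following ratios can be achieved with high probability in time $\widetilde O(nd)$:*

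1. *$O(k\log n/\log k)$, for every $k$;*
2. *$O(k/\log n)$, if $\log k\ge3\sqrt{\log n\log\log n}$;*
3. *$O(n^{1/3}\log^3n)$, for every $k$.*

We do not settle Question 1 below the range of item 2, or Question 2 for constant $k$.

### 1.2 Related Work

The closest precedent for Theorem 1.1 is the polynomial-time $O(n^{1/4+\delta})$-approximation for minimum $k$-union on $n$ sets, due to Chlamtáč, Dinitz and Makarychev [CDM17]. It uses the log-density method of [BCC+10], whose threshold at $n=k^c$ is $k^{1-1/c}$. Using that algorithm as an oracle for greedy covering [MW04, PS07] is a natural route to comparable ratios in polynomial time, also for non-integer $c$, although we have not seen this stated. The oracle enumerates tuples of elements and solves an optimization problem for each, so this route is far from linear time.

From [CDM17] we take the idea of paying for frequent elements and branching on rare ones. Our recursion does this for all unknown groups at once, and sends each record down only one branch. Its shared random choices resemble the Chosen Path method of Christiani and Pagh [CP17].

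Under the hypergraph dense versus random conjecture, [ALWZ25, Theorem 1.3] rules out ratio $k^{1-O(1/c)}$ at $n=k^c$ for a single-point variant of the problem. Our ratio has the same form. Their bound concerns a different problem, so we do not claim optimality. For narrow tables, Liang and Yuan [LY13] give a polynomial-time $d$-approximation.

Our hub construction adapts the pointwise minimum-size clustering of [EMMZ22, ALWZ25]; see [BFO+26] for recent parallel algorithms for minimum-size clustering. The forest used to join pieces follows [AFK+05]. Theorem 1.2 uses the coordinate sampling of Indyk and Motwani [IM98]. Its analysis adapts the entropy argument behind the pinning lemma [Mon08, RT12], and adds a second potential to handle conditioning on the rare event that a group is not split.

## 2 Preliminaries

**Notation.** The table $T$ has $n$ records in $\Sigma^d$, and $2\le k\le n$. Equal records count as distinct elements. A symbol fits in a machine word, and $\widetilde O$ hides a fixed power of $\log(nd)$. "With high probability" means with probability at least $1-n^{-2}$. Let $\bar d$ be the least power of two with $\bar d\ge d$. Powers of two may have negative exponents.

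The *width* $w(P)$ of $P\subseteq T$ is the number of attributes that are not constant on $P$. The Hamming distance is $\mathrm{dist}(x,y)=w(\{x,y\})$, and $\mathrm{diam}(P)\le w(P)$.

### 2.1 $k$-Anonymity

To make the records of a set $B$ identical, one must suppress exactly the attributes that are not constant on $B$. This gives the standard partition form of the problem.

**Definition 2.1.** A *$k$-anonymization* is a partition of $T$ into blocks of size at least $k$. Its cost is $\sum_B|B|\,w(B)$, and $\mathrm{OPT}$ is the minimum cost.

Splitting a block does not increase the cost. We can therefore fix an optimal partition with block sizes in $[k,2k-1]$. We reserve the word *group* for its blocks, and write $s_x$ for the width of the group containing $x$. Then
$$\mathrm{OPT}=\sum_{x\in T}s_x\ \ge\ k\sum_G w(G).\tag{1}$$

### 2.2 Sampling Attributes

To *bucket* records by a set of attributes is to partition them by their values on those attributes. To sample *at rate $\tau$* is to keep each attribute independently with probability $1-e^{-\tau}$. A fixed nonempty set $P$ then lies in one bucket with probability exactly $e^{-\tau w(P)}$. Put $\Delta=\lceil32\ln(32n^2)\rceil$.

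**Lemma 2.2 (Cells).** *Given $U\subseteq T$ and a scale $s\ge1$, in time $\widetilde O(nd)$ we can sample a partition of $U$ into cells, each having a center within distance $\Delta s$ of all its records. Every fixed nonempty $P\subseteq U$ with $w(P)\le s$ lies in one cell with probability at least $15/16$.*

*Proof.* Bucket $U$ at rate $1/(32s)$ and choose any record of each bucket as its center. If a bucket violates the distance bound, break it into singletons. The bucketing splits $P$ with probability at most $1/32$. Some pair at distance above $\Delta s$ shares a bucket with probability at most $n^2e^{-\Delta/32}\le1/32$. □

We also need a dimension reduction that controls the widths of all sets. Let $\lambda=\lceil100\ln(nd)\rceil$. For each $s\in\{1,2,4,\dots,\bar d\}$, draw a set $J_s$ containing each attribute independently with probability $\min\{1,\lambda/s\}$. Let $w_s$ denote width restricted to $J_s$, and put $\sigma_s=2\min\{s,\lambda\}$.

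**Lemma 2.3.** *With probability at least $0.99$, the following hold for every such $s$.*

*(a) Every group $G$ with $w(G)\le s$ has $w_s(G)\le\sigma_s$.*

*(b) If $\mathrm{dist}(x,y)\le\Delta s$, then $w_s(\{x,y\})\le\Delta\sigma_s$.*

*(c) Every nonempty $P\subseteq T$ has $w(P)\le4s\,w_s(P)/\sigma_s+s|P|$.*

*Proof.* The claims are trivial for $s\le\lambda$, so let $s>\lambda$. A binomial variable with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$. Hence (a) or (b) fails with probability at most $n^2e^{-\lambda/3}$.

If (c) fails for $P$, then $w(P)>s|P|$ and $w_s(P)$ is below half its mean. This has probability at most $e^{-\lambda|P|/8}$. Summing over $P$ gives at most $\sum_{j\ge1}(ne^{-\lambda/8})^j\le2(nd)^{-11}$. There are at most $d$ scales, so the total failure probability is at most $3d(nd)^{-11}<0.01$. □

From now on we fix sets $J_s$ satisfying (a)–(c).

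**Compact form.** Consider cells at scale $s$. By (b), the restriction of a record to $J_s$ can be stored as a list of the at most $\Delta\sigma_s=\widetilde O(1)$ entries where it differs from its center. All lists are built in time $\widetilde O(nd)$.

In a cell $X$, only $\widetilde O(|X|)$ attributes of $J_s$ are non-constant, and only these matter when sampling. By sorting the lists, we can bucket a subset of $X$ by attributes of $J_s$ in time $\widetilde O(|X|)$. We can compute $w_s$ on any family of disjoint subsets of $X$ in the same time. If a list is ever too long, the algorithm stops and returns $\{T\}$, so our time bounds hold even when (b) fails.

## 3 Nearly-Linear Time $o(k)$-Approximation

We first reduce $k$-anonymity to covering records by *pieces* of small width, which may have fewer than $k$ records. Both theorems use this reduction. We then give a recursive covering routine and prove Theorem 1.1.

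### 3.1 Reduction to Partial Covering

Pieces will be joined into blocks along a coarse clustering of the table.

**Definition 3.1.** A *hub system* consists of a set of hubs $Z\subseteq T$, a map $h:T\to Z$, radii $r:T\to\{0,1,2,4,\dots,\bar d\}$, and a set $\mathrm{core}(z)\subseteq h^{-1}(z)$ for each hub $z$, such that:

1. $\mathrm{dist}(x,h(x))\le2r(x)$ for every $x$;
2. $\mathrm{core}(z)$ has at least $k$ records, each of radius $r(z)$.

It has *stretch* $D$ if $r(x)\le Ds_x$ for every $x$.

**Lemma 3.2.** *For $\rho\in(0,1]$, in time $\widetilde O(nd+n^{1+\rho})$ we can compute a hub system that has stretch $D=104/\rho$ with probability at least $0.99$.*

*Proof.* An *anchor* is a set of at least $k$ records, together with a label in $\{0,1,2,4,\dots,\bar d\}$ that bounds its diameter. Start with the anchor $T$, labeled $\bar d$, and with each class of at least $k$ equal records, labeled $0$.

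For each $s\in\{1,2,4,\dots,\bar d\}$, sample $\lceil\log(100n)\rceil$ independent partitions of $T$ into cells at scale $s$. In every cell, repeat the following $\lceil2n^\rho\rceil$ times.

1. Sample the attributes of $J_s$ at rate $\rho\ln n/\sigma_s$, and bucket the cell.
2. Keep each bucket of size at least $k$ whose records all differ from its first record on at most $3\sigma_s/\rho$ attributes of $J_s$.

By Lemma 2.3(c) applied to pairs, a kept bucket has diameter at most $24s/\rho+2s\le26s/\rho$. Make it an anchor whose label is $26s/\rho$ rounded up to a power of two, or $\bar d$ if that is smaller. In compact form this takes time $\widetilde O(nd+n^{1+\rho})$, and the anchors have total size $\widetilde O(n^{1+\rho})$. Let $r(x)$ be the least label of an anchor containing $x$.

We first bound the stretch. A group of width zero lies in an anchor labeled $0$. For any other group $G$, take the scale $s\in[w(G),2w(G))$. If $G$ lies in a cell, then by Lemma 2.3(a) one repetition places it in an anchor with probability at least
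$$n^{-\rho}-\tbinom n2n^{-3}\ge n^{-\rho}/2.$$
Here the subtracted term bounds the probability that some pair differing on more than $3\sigma_s/\rho$ attributes of $J_s$ shares a bucket. Each partition therefore succeeds with probability at least $\frac{15}{16}(1-1/e)>\frac12$. By a union bound over groups, with probability at least $0.99$ every $x$ has $r(x)\le104s_x/\rho$.

We next define the hubs. Call an anchor *pure* if the radius of each of its records equals its label. Greedily choose a maximal disjoint family of pure anchors as the cores. Pick a hub in each core and map the core to it. Process the remaining records $x$ in order of increasing radius, and let $N\ni x$ be an anchor labeled $r(x)$.

- If $N$ is pure, it meets a core in some record $y$, and that core has label $r(y)=r(x)$. Set $h(x)=h(y)$. Then $\mathrm{dist}(x,h(x))\le2r(x)$.
- Otherwise $N$ contains a record $y$ with $r(y)<r(x)$, and hence $r(y)\le r(x)/2$. Set $h(x)=h(y)$. By induction, $\mathrm{dist}(x,h(x))\le r(x)+2r(y)\le2r(x)$.

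It suffices to store one such $y$ per anchor, so this step fits in the time bound. □

Fix a hub system of stretch $D$. For a nonempty piece $P$, define its radius and its *charge* by
$$r(P)=\min_{x\in P}r(x),\qquad \mathrm{ch}(P)=w(P)+r(P).$$

**Lemma 3.3.** *Let $\Lambda\ge1$, and let $T$ be partitioned into pieces with $|P|\le2k$ and $\mathrm{diam}(P)\le\Lambda r(P)$. In time $\widetilde O(n)$ we can compute a $k$-anonymization of cost*
$$O\Big(k\sum_P\mathrm{ch}(P)+\Lambda D\cdot\mathrm{OPT}\Big).$$

*Proof.* In each piece $P$ choose a record $x_P$ of radius $r(P)$, and *send* $P$ to the hub $h(x_P)$. The *load* of a set of hubs is the total size of the pieces sent to it.

We grow a forest on the hubs in which each tree has exactly one *free* hub. Initially all hubs are isolated and free. Suppose a tree has load below $k$, and let $z$ be its free hub. Some $y\in\mathrm{core}(z)$ then lies in a piece $P$ sent to a hub $z'$ outside the tree. Add the edge $zz'$, and declare $z$ no longer free. Since $r(P)\le r(y)=r(z)$,
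$$\mathrm{dist}(z,z')\le\mathrm{dist}(z,y)+\mathrm{diam}(P)+\mathrm{dist}(x_P,z')\le(\Lambda+4)r(z).$$
Repeat until every tree has load at least $k$. The cores are disjoint and each is scanned at most once, so union-find implements this in time $\widetilde O(n)$. The forest has total length at most
$$(\Lambda+4)\sum_{z\in Z}r(z)\le\frac{\Lambda+4}{k}\sum_{x\in T}r(x)\le\frac{(\Lambda+4)D}{k}\,\mathrm{OPT}.$$

List the hubs of each tree in depth-first preorder. The distances between consecutive hubs sum to at most twice the length of the tree. Replace each hub by the pieces sent to it, and each piece by its records. Cut the resulting list into consecutive blocks with sizes in $[k,2k-1]$.

For a block $B$, consider the shortest interval of the hub list containing the hubs of all pieces that meet $B$. An attribute that is not constant on $B$ must do one of the following:

- vary within a piece $P$ that meets $B$;
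- differ between $x_P$ and $h(x_P)$ for such a piece;
- differ between two consecutive hubs of the interval.

A piece meets at most three blocks, and a pair of consecutive hubs lies in at most one interval. Hence
$$\sum_Bw(B)\le3\sum_P\big(w(P)+2r(P)\big)+\frac{2(\Lambda+4)D}{k}\,\mathrm{OPT}.$$
Multiplying by $2k$ proves the lemma. □

We find the pieces by repeatedly doubling the price that a record may pay.

**Definition 3.4.** For $\beta,\Lambda\ge1$, a *$(\beta,\Lambda)$-covering routine* takes a price $\ell$ and a set $U\subseteq T$. It returns disjoint pieces $P\subseteq U$ such that $|P|\le2k$, $\mathrm{diam}(P)\le\Lambda\ell$, and $\sum_P\mathrm{ch}(P)\le\beta\ell|U|$. The pieces need not cover $U$.

**Algorithm 1: $k$-Anonymity via Partial Covering**

1. Draw the sets $J_s$ and compute a hub system by Lemma 3.2.
2. Let $\ell_0$ be the power of two in $(1/(2k),1/k]$. For $\ell=\ell_0,2\ell_0,4\ell_0,\dots,2\bar d$:
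   - (a) Make each uncovered record $x$ with $r(x)<\ell$ a singleton piece.
   - (b) Let $U_\ell$ be the set of records still uncovered. If it is nonempty, run the covering routine on $(\ell,U_\ell)$.
3. Join all the pieces by Lemma 3.3.

Every record is covered by the end of step 2. Put $U_\ell=\emptyset$ for $\ell>2\bar d$. All sums over $\ell$ below range over powers of two $\ell\ge\ell_0$. By step 2(a),
$$x\in U_\ell\quad\Longrightarrow\quad\ell\le r(x)\le Ds_x.\tag{2}$$
In particular, a record with $s_x=0$ belongs to no $U_\ell$.

**Corollary 3.5.** *Let $\Phi=\sum_\ell\ell|U_\ell|$. With a $(\beta,\Lambda)$-covering routine, Algorithm 1 has cost $O(k\beta\Phi+\Lambda D\cdot\mathrm{OPT})$.*

*Proof.* A piece returned by the routine at price $\ell$ has $r(P)\ge\ell$, so $\mathrm{diam}(P)\le\Lambda r(P)$. A singleton created in step 2(a) at price $\ell_0<1$ has charge zero. One created at price $\ell>\ell_0$ has charge below $\ell$, and its record belongs to $U_{\ell/2}$. The total charge is thus at most $(\beta+2)\Phi$, and Lemma 3.3 applies. □

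**Amplification.** The events of Lemmas 2.3 and 3.2 hold together with probability at least $0.98$. Suppose that, conditioned on them, the expected cost is at most $\alpha\cdot\mathrm{OPT}$. By Markov's inequality, one run has cost at most $2\alpha\cdot\mathrm{OPT}$ with probability at least $0.49$. The output is always feasible, and its cost can be computed in time $O(nd)$. So the best of $O(\log n)$ runs is a $2\alpha$-approximation with high probability. It remains to design covering routines for which $\mathbb E\Phi$ is small.

### 3.2 Solving the Partial Covering Problem

Let $c$ be an integer with $2\le c\le1+\log n$, and set
$$L=k^{1/c},\qquad K=\max\{k,\lceil n^{1/c}\rceil\},\qquad\rho=1/\log n,\qquad D=104\log n.$$
In the setting of Theorem 1.1 we have $K=k$. General $K$ is needed only for Corollary 1.3.

At a high level, each record tries to reserve $\ell$ attributes on which it differs from its center, subject to a capacity on each attribute. Records that fail have almost all their differences in a small set of exhausted attributes, so they form cheap pieces. Each other record moves to a subproblem indexed by one of its reservations. Subproblems shrink by a factor of $K$, while a group of width $s$ spreads over only about $s/\ell$ of them. At depth $c$ the capacity is one, and only about $(s/\ell)^c$ records of the group can still succeed. This is less than $k$ once $\ell$ is somewhat larger than $s/L$.

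To allow prices below one, we make copies of the attributes. Put $M=\max\{1,1/\ell\}$ and $b=M\ell$, both of which are integers. A *token* is a pair in $[d]\times[M]$. For a record $x$ in a cell with center $z$, let
$$F(x)=\{j:x[j]\ne z[j]\}\times[M],\qquad F(P)=\bigcup_{x\in P}F(x).$$
Every nonempty subset $P$ of a cell at scale $s$ satisfies
$$w(P)\le|F(P)|/M\le w(P)+\Delta s.\tag{3}$$
Indeed, on a non-constant attribute some record of $P$ differs from $z$. On the constant attributes, all records of $P$ differ from $z$ in the same places, of which there are at most $\Delta s$.

**The routine.** At price $\ell$, make one *pass* for each power of two $s\ge1$ with $\ell/D\le s\le L\ell$. A pass partitions the currently uncovered records into cells at scale $s$, and calls $\mathrm{Split}(X,1)$ on every cell $X$. The sets $F(x)$ stay fixed throughout the pass.

**Algorithm 2: $\mathrm{Split}(X,i)$**

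1. Call a token *full* once it has been reserved $\lceil|X|/K\rceil$ times in this call. Scan the records $x\in X$. If $F(x)$ has at least $b$ tokens that are not full, $x$ reserves $b$ of them. Otherwise $x$ is *stuck*.
2. Cut the stuck records into parts of size $k$ and at most one smaller part. Output each part $P$ with $r(P)\le\ell|P|$ as a piece, and *reject* the other parts.
3. If $i<c$, mark each token independently with probability $\pi=\min\{1,\ln(16c)/b\}$. Each record that reserved a marked token picks one such token. For each picked token, call $\mathrm{Split}(X',i+1)$ on the set $X'$ of records that picked it.

Since $n\le K^c$ and $|X'|\le\lceil|X|/K\rceil$, a call at depth $i$ has $|X|\le K^{c-i+1}$. In a call at depth $c$, each token can therefore be reserved only once.

**Lemma 3.6.** *The routine runs in time $\widetilde O(nd)$. It is a $(\beta,\Lambda)$-covering routine with*
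$$\beta=4c\,\frac Kk\,\big(1+\log(LD)\big),\qquad\Lambda=2\Delta L.$$

*Proof.* A piece has at most $k$ records and lies in a cell, so its diameter is at most $2\Delta s\le\Lambda\ell$.

Consider one call. At the end of step 1, at most $b|X|/\lceil|X|/K\rceil\le b\min\{K,|X|\}$ tokens are full. Each stuck record has fewer than $b$ other tokens. By (3), every part satisfies
$$w(P)\le\ell\min\{K,|X|\}+\ell|P|.$$
There are at most $\lceil|X|/k\rceil$ parts, and $\lceil|X|/k\rceil\min\{K,|X|\}\le2K|X|/k$. Together with the test in step 2, this bounds the total charge output by the call by
$$(2K/k+2)\,\ell|X|\le4(K/k)\,\ell|X|.$$
Within a pass, the calls at each of the $c$ depths are disjoint. There are at most $1+\log(LD)$ passes, which gives the stated $\beta$.

For the running time, a call needs only one counter per attribute. This is clear if $M=1$. If $M>1$, then $b=1$ and we fill the copies of each attribute in order. A record reserves at most $d$ tokens, and only reserved tokens need marking coins. A call thus takes time $\widetilde O(|X|d)$, excluding recursion. Summing over depths and passes gives $\widetilde O(nd)$. □

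Put $\Gamma=\max\{2D,(\Delta+1)\ln(16c)\}$. The next lemma makes no assumption about the records outside the group in question.

**Lemma 3.7.** *Consider a pass at price $\ell$ and scale $s$. Let $G$ be a group with $w(G)\le s$, and let $G'$ be its set of uncovered records when the pass begins. The expected number of records of $G'$ left uncovered by the pass is at most*
$$|G'|/8+3(\Gamma s/\ell)^c.$$

*Proof.* Assume $G'\ne\emptyset$, and put $Y=\Gamma s/\ell$. Since $s\ge\ell/D$, we have $Y\ge2$. The cells split $G'$ with probability at most $1/16$, which contributes at most $|G'|/16$ to the expectation.

Now condition on a partition in which $G'$ lies in one cell. By (3), $|F(G')|\le(\Delta+1)sb/\ell$. Hence
$$|F(G')|/b\le Y\qquad\text{and}\qquad\pi|F(G')|\le Y.$$
Call an invocation of Split *relevant* if its set meets $G'$. The relevant children of a call are indexed by distinct marked tokens of $F(G')$, and each call uses fresh marks. So the expected number of relevant calls at depth $i$ is at most $Y^{i-1}$.

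A record of $G'$ can remain uncovered in three ways.

*It reserves tokens at a depth below $c$, but none of them is marked.* At each depth this has probability at most $(1-\pi)^b\le1/(16c)$. This case contributes at most $|G'|/16$.

*It lies in a rejected part.* Such a part has $|P|<r(P)/\ell\le Ds/\ell\le Y/2$. If some such part has size $k$, then $|G'|<2k<Y$. Otherwise the call has at most one such part. Either way, a relevant call loses at most $Y$ records of $G'$. This case contributes at most $\sum_{i=1}^cY^i\le2Y^c$.

*It reserves tokens at depth $c$.* Reservations within such a call are disjoint, so at most $|F(G')|/b\le Y$ records of $G'$ do this in each relevant call. This case contributes at most $Y^c$.

Adding the contributions proves the lemma. □

**Lemma 3.8.** *With this routine, $\mathbb E\Phi=O(\Gamma/L)\cdot\mathrm{OPT}$.*

*Proof.* Groups of width zero contribute nothing. Fix any other group $G$, and put $u_\ell=\mathbb E|G\cap U_\ell|$. Let $s$ be the power of two in $[w(G),2w(G))$, and let $\ell_*$ be the power of two in $[\Gamma s/L,2\Gamma s/L)$. Note that $\ell_*\ge\ell_0$. We claim that
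$$u_{2\ell}\le u_\ell/8+3k(\ell_*/\ell)^2\qquad\text{for all }\ell\ge\ell_*.\tag{4}$$
If $\ell>Ds$, the left side is zero by (2). Otherwise $\ell/D\le s\le L\ell$, so a pass at scale $s$ is made whenever $U_\ell\ne\emptyset$. Other passes can only cover more records. Then (4) follows from Lemma 3.7, because
$$(\Gamma s/\ell)^c\le L^c(\ell_*/\ell)^c\le k(\ell_*/\ell)^2.$$

Let $\Phi_G=\sum_\ell\ell u_\ell$, which is finite. The terms with $\ell\le\ell_*$ sum to at most $4k\ell_*$. Multiplying (4) by $2\ell$ and summing over $\ell\ge\ell_*$ bounds the other terms, and gives
$$\Phi_G\le4k\ell_*+\Phi_G/4+12k\ell_*.$$
Hence $\Phi_G\le22k\ell_*\le88\,\Gamma k\,w(G)/L$. Sum over the groups and use (1). □

**Lemma 3.9.** *For every integer $c$ with $2\le c\le1+\log n$, an $O(Kk^{-1/c}\log^3n)$-approximation can be computed with high probability in time $\widetilde O(nd)$.*

*Proof.* We have $n^\rho=2$, and Algorithm 1 uses $O(\log(kd))$ prices. The time bound follows from Lemmas 3.2, 3.3 and 3.6.

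By Corollary 3.5 and Lemma 3.8, the expected cost is $O(k\beta\Gamma/L+\Lambda D)\cdot\mathrm{OPT}$. Here
$$k\beta=O\big(K(\log k+c\log\log n)\big)=O(K\log n\log\log n),\qquad\Gamma=O(\log n\log\log n).$$
Also $\Lambda D=O(L\log^2n)$, and $L\le K/L$ because $c\ge2$. The expected cost is therefore $O((K/L)\log^3n)\cdot\mathrm{OPT}$, and amplification finishes the proof. □

*Proof of Theorem 1.1.* Decreasing $c$ only strengthens the claim, so take the least integer $c\ge2$ with $n\le k^c$. Then $c\le1+\log n$ and $K=k$. Apply Lemma 3.9. □

## 4 Faster $O(k)$-Approximation for Every $k$

We now use Algorithm 1 with a different routine. It buckets the records by random attributes, cuts the buckets into random parts of size about $t=\sqrt k$, and keeps the cheap parts.

The factor $\log k$ arises as follows. Suppose a fraction $q\le1/2$ of a bucket deviates from the majority value of an attribute. The attribute adds about $\min\{1,tq\}$ to the expected width of a random part, while its entropy is at least $q\ln(1/q)$. So if random parts are wide, sampling further attributes shrinks the bucket faster, by a factor of $\Omega(\ln t)$, than an analysis through pairwise distances would suggest.

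Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms.

**Lemma 4.1.** *Let $a,p$ be distributions on a finite set with $\mathrm{supp}(a)\subseteq\mathrm{supp}(p)$, and let $\tau\ge4$. Then*
$$\sum_va(v)\min\{1,\tau(1-p(v))\}\le2\tau\,\mathrm{KL}(a\|p)+\frac{3\tau}{\ln\tau}H(a).$$

*Proof.* Let $v^*$ maximize $a$, and put $q=1-a(v^*)$ and $q'=1-p(v^*)$. By Jensen's inequality, $\mathrm{KL}(a\|p)\ge\mathbb E_af-\ln\mathbb E_pe^f$ for every function $f$. Taking $f=-\mathbf 1[v\ne v^*]$ gives
$$\mathrm{KL}(a\|p)\ge-q-\ln\big(1-(1-1/e)q'\big)\ge-q+q'/2.$$
So the left side of the lemma is at most
$$q+\min\{1,\tau q'\}\le3\min\{1,\tau q\}+2\tau\,\mathrm{KL}(a\|p).$$

It remains to show that $H(a)\ge\min\{1,\tau q\}\ln\tau/\tau$. Every $v\ne v^*$ has $a(v)\le q$, so $H(a)\ge q\ln(1/q)$. This settles the case $q\le1/\tau$. For $1/\tau\le q\le1/2$, concavity gives
$$q\ln(1/q)\ge\min\Big\{\frac{\ln\tau}{\tau},\frac{\ln2}{2}\Big\}=\frac{\ln\tau}{\tau}.$$
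For $q>1/2$, every probability $a(v)$ is below $1/2$, so $H(a)\ge\ln2$. □

Let $X$ be a nonempty set of at most $n$ records over $m$ attributes. Fix integers $t\ge2$ and $1\le\sigma\le m/2$, and a real number $\mu\ge1$. Put $I=\lceil\mu m/(2\sigma)\rceil$. A *trial* on $X$ has three steps.

1. Choose $i$ uniformly from $\{0,\dots,I-1\}$.
2. Draw attributes $j_1,\dots,j_i$ independently and uniformly from $[m]$, and bucket $X$ by them.
3. Randomly permute each bucket of size at least $t$. Cut it into parts with sizes in $[t,2t-1]$, at positions that depend only on the size of the bucket.

**Lemma 4.2.** *Let $A\subseteq X$ satisfy $|A|\ge|X|/16$. Suppose $A$ is a disjoint union of sets, each of size at least $t$ and width at most $\sigma$. In expectation, a trial places at least $e^{-\mu}|A|/2$ records of $A$ in parts of width at most*
$$W=60\,t\sigma\Big(1+\frac{\ln n}{\mu\ln(2t)}\Big).$$

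*Proof.* For $y\in A$, choose a set $S_y$ of exactly $\sigma$ attributes that includes every attribute varying on the given set containing $y$.

Define a distribution $Q$ as follows. Choose $x$ uniformly from $A$, and then draw $j_1,\dots,j_I$ independently and uniformly from $[m]\setminus S_x$. For $0\le i\le I$, let
$$\Pi_i=(j_1,x[j_1],\dots,j_i,x[j_i]).$$
Let $X_i$ be the bucket of $x$ under $j_1,\dots,j_i$, and let
$$A_i=\{y\in A\cap X_i:\ j_1,\dots,j_i\notin S_y\}.$$
Both sets are determined by $\Pi_i$. Under $Q$ we always have $x\in A_i$. We also have $|X_i|\ge t$, because the given set containing $x$ is never split. All the sets $S_y$ have the same size, so *conditioned on $\Pi_i$, the record $x$ is uniform on $A_i$*.

**Two potentials.** Fix $\Pi_i$ with $i<I$. For each attribute $j$, define:

- $\theta_j$, the fraction of records $y\in A_i$ with $j\notin S_y$;
- $a_j$, the distribution of $y[j]$ over those records;
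- $p_j$, the distribution of $y[j]$ over all $y\in X_i$.

We have $\sum_j(1-\theta_j)=\sigma$. Omitting terms with $\theta_j=0$, put
$$\mathcal H_i=\sum_j\theta_jH(a_j),\qquad\mathcal K_i=\sum_j\theta_j\,\mathrm{KL}(a_j\|p_j).$$
The next attribute and its value in $x$ equal $(j,v)$ with probability $\theta_ja_j(v)/(m-\sigma)$. In that case
$$|A_{i+1}|=\theta_ja_j(v)|A_i|,\qquad|X_{i+1}|=p_j(v)|X_i|.$$
Write $\Psi_i=\ln(|X_i|/|A_i|)$. Since $0\le\theta\ln(1/\theta)\le1-\theta$ on $[0,1]$, we obtain
$$\mathbb E_Q\big[\ln|A_i|-\ln|A_{i+1}|\ \big|\ \Pi_i\big]=\frac{\mathcal H_i+\sum_j\theta_j\ln(1/\theta_j)}{m-\sigma}\ge\frac{\mathcal H_i}{m-\sigma},$$
$$\mathbb E_Q\big[\Psi_i-\Psi_{i+1}\ \big|\ \Pi_i\big]=\frac{\mathcal K_i-\sum_j\theta_j\ln(1/\theta_j)}{m-\sigma}\ge\frac{\mathcal K_i-\sigma}{m-\sigma}.$$
Both $\ln|A_i|$ and $\Psi_i$ are nonnegative. Their initial values are at most $\ln n$ and $\ln16$, respectively. Summing over $i$ and using $m/I\le2\sigma/\mu$ gives
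$$\frac1I\sum_{i<I}\mathbb E_Q\mathcal H_i\le\frac{2\sigma\ln n}{\mu},\qquad\frac1I\sum_{i<I}\mathbb E_Q\mathcal K_i\le\sigma+\frac{2\sigma\ln16}{\mu}\le7\sigma.\tag{5}$$

**The part containing $x$.** Apply step 3 of the trial to $X_i$, and let $P$ be the part containing $x$. Condition on $\Pi_i$, on $x$, and on the position of $x$ in the permutation. Each of the at most $2t-2$ other records of $P$ is uniform on $X_i\setminus\{x\}$. Since $|X_i|/(|X_i|-1)\le t/(t-1)$, attribute $j$ varies on $P$ with probability at most
$$\min\{1,\ 2t(1-p_j(x[j]))\}.$$
The attributes in $S_x$ contribute at most $\sigma$ to the width. For the others, average over $x\in A_i$ and apply Lemma 4.1 with $\tau=2t$:
$$\mathbb E_Q[w(P)\mid\Pi_i]\le\sigma+\sum_j\theta_j\sum_va_j(v)\min\{1,2t(1-p_j(v))\}\le\sigma+4t\,\mathcal K_i+\frac{6t}{\ln(2t)}\mathcal H_i.$$
Now choose $i$ uniformly from $\{0,\dots,I-1\}$. By (5),
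$$\mathbb E_Q\,w(P)\le\sigma+28t\sigma+\frac{12t\sigma\ln n}{\mu\ln(2t)}\le\frac W2.$$
So $w(P)\le W$ with probability at least $1/2$ under $Q$.

**Returning to the trial.** Run the actual trial, and independently choose $x$ uniformly from $A$. For every $x$ and $i$, the sampled attributes avoid $S_x$ with probability
$$(1-\sigma/m)^i\ge e^{-2\sigma i/m}\ge e^{-\mu}.$$
Conditioned on avoiding $S_x$, they have the same distribution as under $Q$. Hence $x$ lies in a part of width at most $W$ with probability at least $e^{-\mu}/2$. □

**The routine.** By decreasing $\varepsilon$ by less than a factor of two, we may assume it is a power of two. Set
$$\rho=\frac{\varepsilon}{\log k},\qquad D=\frac{104}{\rho},\qquad t=\lceil\sqrt k\rceil,\qquad\mu=1+\rho\ln n.$$
At price $\ell$, put $s=\varepsilon\ell$. If $s<1$, return no pieces. Otherwise $s$ is a power of two in $[1,\bar d]$, since the routine is called only at prices $\ell\le\bar d$. Put $\sigma=\sigma_s$ and partition $U$ into cells at scale $s$.

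For each cell $X^0$, use the attributes of $J_s$ that vary on $X^0$, together with $2\sigma$ dummy constant attributes. Widths over these attributes equal $w_s$. Run $\lceil6e^\mu\rceil$ successive trials, each on the records of $X^0$ that are still uncovered. After each trial, output as a piece every part $P$ satisfying
$$w_s(P)\le240\,t\sigma/\varepsilon\qquad\text{and}\qquad r(P)\le Ds.\tag{6}$$

**Lemma 4.3.** *This is an $(O(1),O(t))$-covering routine that runs in time $\widetilde O(nd+n^{1+\rho})$. When it is used in Algorithm 1, every price $\ell$ satisfies*
$$\mathbb E|U_{2\ell}|\le\tfrac3{16}\,\mathbb E|U_\ell|+\big|\{x:s_x>\varepsilon\ell\}\big|+t\,\big|\{G:\ell\le Dw(G)\}\big|.\tag{7}$$

*Proof.* A piece has $t\le|P|\le2t-1\le2k$. By (6) and Lemma 2.3(c),
$$w(P)\le960ts/\varepsilon+2ts\le962\,t\ell,\qquad r(P)\le104\,\ell\log k\le208\,t\ell.$$
Thus $\mathrm{ch}(P)\le1170\,\ell|P|$ and $\mathrm{diam}(P)\le962\,t\ell$, as required.

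In a cell $X^0$, both $m$ and $I$ are $\widetilde O(|X^0|)$. A trial therefore takes time $\widetilde O(|X^0|)$ in compact form. There are $O(n^\rho)$ trials per cell, which gives the time bound.

We now prove (7). If $s<1$, every $x\in U_\ell$ has $s_x\ge1>\varepsilon\ell$, and (7) is immediate. It is also immediate for $\ell>\bar d$. In the remaining case, fix a cell $X^0$ and let $X$ be its currently uncovered part. Let $A$ be the union of the sets $G\cap X$ over groups with $w(G)\le s$ and $|G\cap X|\ge t$. The set $A$ only shrinks during the trials.

While $|A|\ge|X^0|/16$, Lemma 4.2 applies, by Lemma 2.3(a). Since $(\ln n)/\mu\le(\log k)/\varepsilon$ and $\ln(2t)\ge(\log k)/3$, we have $W\le240\,t\sigma/\varepsilon$. Also, every part meeting $A$ has $r(P)\le Ds$. So a trial covers at least $e^{-\mu}|A|/2$ records of $A$ in expectation.

Consequently, each trial multiplies the expectation of $|A|\cdot\mathbf 1[|A|\ge|X^0|/16]$ by at most $1-e^{-\mu}/2$. After the last trial,
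$$\mathbb E|A|\le e^{-3}|X^0|+|X^0|/16\le|X^0|/8.$$

A record $x\in U_\ell$ that remains uncovered falls into one of four cases, where $G$ is its group.

1. We have $s_x>s$. These records are counted by the second term of (7).
2. We have $s_x\le s$, but the cells split $G\cap U_\ell$. In expectation there are at most $|U_\ell|/16$ such records.
3. The record lies in the final set $A$ of its cell. In expectation there are at most $|U_\ell|/8$ such records.
4. None of the above holds. Then fewer than $t$ records of $G$ remain uncovered, and $\ell\le Dw(G)$ by (2).

Adding these bounds gives (7). □

*Proof of Theorem 1.2.* Run Algorithm 1 with this routine. By Lemmas 3.2, 3.3 and 4.3, it takes time $\widetilde O(nd+n^{1+\varepsilon/\log k})$.

Every record in $U_{\ell_0}$ has $s_x\ge1$, so $\ell_0|U_{\ell_0}|\le\mathrm{OPT}$. Multiplying (7) by $2\ell$ and summing over $\ell$ gives
$$\mathbb E\Phi\le\mathrm{OPT}+\frac38\,\mathbb E\Phi+\frac4\varepsilon\sum_xs_x+4tD\sum_Gw(G).$$
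We have $tD=O(\sqrt k\log k/\varepsilon)=O(k/\varepsilon)$. Together with (1), this gives $\mathbb E\Phi=O(\mathrm{OPT}/\varepsilon)$. By Corollary 3.5, the expected cost is
$$O(k\,\mathbb E\Phi+tD\cdot\mathrm{OPT})=O(k/\varepsilon)\cdot\mathrm{OPT}.$$
Amplification completes the proof. □

*Proof of Corollary 1.3.* For item 1, take $\varepsilon=\log k/\log n$ in Theorem 1.2.

For item 2, take $c=\max\{2,\lceil\log n/\log k\rceil\}\le2\log n/\log k$ in Theorem 1.1. Then $k^{1/c}\ge2^{\log^2k/(2\log n)}\ge\log^4n$.

For item 3, the case $k\le n^{1/3}$ follows from item 1. If $n^{1/3}<k\le n^{2/3}$, Lemma 3.9 with $c=2$ gives ratio
$$O\big((\sqrt k+\sqrt{n/k})\log^3n\big)=O(n^{1/3}\log^3n).$$
If $k>n^{2/3}$, compute a hub system with $\rho=1/\log n$ and output the blocks $B=h^{-1}(z)$. Choose one record of $G\cap B$ for each group $G$ meeting $B$. An attribute that varies on $B$ either varies on one of these groups, or differs between a chosen record and $z$. Hence
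$$w(B)\le(1+2D)\sum_Gw(G)\le(1+2D)\,\mathrm{OPT}/k.$$
The ratio is $O((n/k)\log n)=O(n^{1/3}\log n)$, and amplification applies as before. □
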